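# A sharp error floor for Gaussian population Monte Carlo with transformed weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear population Monte Carlo repeatedly fits a Gaussian proposal to $M$ reweighted samples in $\mathbb R^K$. We determine how accurate any reweighting can make this scheme when $K^{3/2}\ll M\ll K^2$. Consider any target with a finite, nonsingular covariance and any choice of nonnegative weights. Once the number of iterations is large compared with $K^2/M$, the Kullback–Leibler divergence between target and proposal is, with high probability, at least $(0.1379\ldots-o(1))K^4/M^2$. For comparison, $M$ exact draws from a Gaussian target give about $K^2/(4M)$.

The constant is sharp. For Gaussian targets and suitable initial proposals, it is attained by discarding about 20% of the samples and taking logarithms of the remaining weights. In the same setting we find the exact constant for clipping. Finally, for $M$ proportional to $K^2$ and a scheme started at a Gaussian target, we derive a scalar recursion for the limiting error. Without resampling, it shows that untransformed weights keep this error bounded if and only if $\lim M/K^2\ge e/2$.

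## 1 Introduction

Importance sampling in high dimension needs a proposal that is close to the target. Population Monte Carlo (PMC) [6] tries to learn one from its own weighted samples, but a few weights usually dominate. Koblents and Míguez [9] proposed to clip or temper the weights and then fit a Gaussian proposal to the reweighted sample. Their nonlinear PMC (NPMC) scheme guarantees a prescribed effective sample size when clipping is used. This raises the question of how much accuracy a transformation of the weights can deliver, and which transformation is best.

The convergence theory for NPMC keeps the dimension $K$ fixed. Consistency as the sample size $M$ grows was proved in [9], and the almost sure rate $M^{-1/2+\epsilon}$ in [10]. Truncated weights were analyzed earlier by Ionides [8], and transformed weights are used for covariance adaptation in [7].

For growing dimension, the closest results we know concern the cross-entropy method. Beh, Shadmi and Simatos [5] show that polynomially many samples suffice for a fixed number of iterations. Beh, Morio and Simatos [4] find when a single importance sampling estimate of a covariance is consistent in operator norm. Both papers treat prescribed weights. Neither bounds the error of the iteration over all choices of weights.

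We prove three results. Write $R=K^2/M$.

1. **A lower bound for all weights** (Theorem 1). Let $K^{3/2}\ll M\ll K^2$, and let the target have a finite, nonsingular covariance. After $O_\varepsilon(R)$ iterations, the divergence is at least $(1-\varepsilon)\kappa_*^2R^2/32$, where $\kappa_*=2.101\ldots$. The weights may use full knowledge of the target.
2. **Matching examples** (Theorem 2). For Gaussian targets and two classes of initial proposals, a logarithmic transformation attains this bound. Clipping a fixed fraction of the weights attains it up to an explicit constant.
3. **The quadratic regime** (Theorem 3 and Corollary 1). Let $R$ have a positive finite limit, and start the scheme at a Gaussian target. The error then follows a scalar recursion. Without resampling, the logarithm is again optimal in a class that contains tempering and clipping.

Informally, each iteration adds noise of order $R$ to the squared error of the covariance. Reweighting can reduce the error itself by only $O(1)$ without adding more noise. The two effects balance when the error is of order $R$.

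A related trade-off governs the update of the mean in evolution strategies, where the optimal recombination weights are linear in normal order statistics [1,2]. Our optimal transformation is a nonnegative analogue of those weights. The main work here is to make the bound hold for all weight vectors at once, including degenerate ones. One ingredient is a Gram matrix estimate of Bandeira, Maillard, Mendelson and Paquette [3].

Sections 2–4 give the notation, the problem and the algorithms. Section 5 proves the lower bound. Sections 6 and 7 treat Gaussian targets, and Section 8 concludes. The lemmas are proved in the appendices.

## 2 Notation

- For vectors, $|a|$, $|a|_1$ and $|a|_\infty$ are the Euclidean, $\ell^1$ and maximum norms. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms.
- $Z$ is a standard normal variable, with density $\phi$ and distribution function $\Phi$.
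- Limits are taken as $K\to\infty$, with $M=M(K)$ and $R=K^2/M$.
- An event holds *with high probability* (w.h.p.) if it has probability $1-O(K^{-A})$, where $A$ is any fixed number. Constants $C$ and deterministic $o(1)$ terms may depend on $A$.
- An estimate proved for every deterministic sequence in a class holds uniformly over that class, by choosing a worst sequence. It can therefore be applied conditionally on the past.
- $b_*=0.8399\ldots$ is the positive root of $(1-b^2)\Phi(b)=b\phi(b)$, and $\kappa_*=2b_*/\Phi(b_*)=2.1010\ldots$. The same root appears in Shepp's optimal stopping problem [11]. Direct integration gives
$$\mathbb E(Z+b_*)_+=\frac{\Phi(b_*)}{b_*},\qquad \mathbb E(Z+b_*)_+^2=2\Phi(b_*)=\frac{4b_*}{\kappa_*}.\tag{1}$$

We often use Burkholder's inequality for martingale differences in a Hilbert space,
$$\Big\|\sum_{i\le M}X_i\Big\|_{L^k}\le C_k\sqrt M\max_i\|X_i\|_{L^k},\qquad k\ge2.\tag{2}$$
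For $M\ge K^{3/2}$, it implies that an average of $M$ i.i.d. variables with bounded moments of every order is w.h.p. within $K^{-2/3}$ of its mean. We also use that all $L^k$ norms of a quadratic polynomial in Gaussian variables are comparable.

## 3 Problem statement

Let the target $\pi$ be a density on $\mathbb R^K$ with a finite, nonsingular covariance. After an affine change of variables, its mean is $0$ and its covariance is $I$. We use these coordinates throughout.

A *Gaussian PMC scheme* starts from any proposal $q_0$. At iteration $\ell$ it draws $\theta^{(1)},\dots,\theta^{(M)}$ independently from $q_\ell$ and selects a probability vector $p$. It then sets $q_{\ell+1}=\mathcal N(\mu_{\ell+1},\Sigma_{\ell+1})$, where
$$\mu_{\ell+1}=\sum_ip_i\theta^{(i)},\qquad \Sigma_{\ell+1}=\sum_ip_i(\theta^{(i)}-\mu_{\ell+1})(\theta^{(i)}-\mu_{\ell+1})^\top.\tag{3}$$
The vector $p$ may depend on $\pi$, on all samples drawn so far and on auxiliary randomness.

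The matrix $\Sigma_{\ell+1}$ is also the scheme's estimate of the target covariance. We therefore measure the error by $\|\Sigma_\ell-I\|_F^2$ and by $\mathrm{KL}(\pi\|q_\ell)$, which is infinite when $\Sigma_\ell$ is singular.

Put $L(\lambda)=\lambda-1-\log\lambda$. The logarithm of a Gaussian density is quadratic, so for $q=\mathcal N(\mu,\Sigma)$,
$$\mathrm{KL}(\pi\|q)=\mathrm{KL}(\pi\|\mathcal N(0,I))+\tfrac12\operatorname{tr}L(\Sigma^{-1})+\tfrac12\mu^\top\Sigma^{-1}\mu.\tag{4}$$

## 4 Algorithms

### 4.1 Nonlinear PMC

Let $w^{(i)}\propto\pi(\theta^{(i)})/q_\ell(\theta^{(i)})$. Let $\mathcal T$ be the $M_T$-th largest of these weights, where $M_T/M\to\alpha\in(0,1)$. The normalized transformed weights are
$$\bar w^{(i)}\propto\psi\big(\log(w^{(i)}/\mathcal T)\big).$$
They are taken to be uniform if all the $w^{(i)}$ are equal.

In [9], $p$ is the vector of frequencies obtained by resampling $M$ times from $\bar w$. In [10], $p=\bar w$. We write $r=1$ for the version with resampling and $r=0$ for the version without it.

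### 4.2 Transformations of the weights

We call $\psi:\mathbb R\to[0,\infty)$ *admissible* if it is continuous, nondecreasing, positive on $(0,\infty)$ and $C^1$ outside a finite set, with $\psi(x)+\psi'(x)\le Ce^{C|x|}$. Examples are:

- untransformed weights, $\psi(x)=e^x$;
- tempering, $\psi(x)=e^{cx}$ with $0<c<1$;
- clipping, $\psi(x)=\min(e^x,1)$;
- the **logarithmic transformation**, $\psi(x)=x_+$, for which $\bar w^{(i)}\propto\log_+(w^{(i)}/\mathcal T)$.

## 5 A lower bound for arbitrary weights

### 5.1 Notation and basic assumptions

In this section we assume
$$M/K^{3/2}\to\infty,\qquad M/K^2\to0.\tag{5}$$
Equivalently, $R\to\infty$ and $R^2=o(K)$.

Let $z_1,\dots,z_M$ be i.i.d. $\mathcal N(0,I)$. For a nonzero $a\in[0,\infty)^M$, define
$$T(a)=\sum_ia_iz_iz_i^\top,\qquad \Delta(a)=T(a)-|a|_1I,$$
$$\bar z=\frac{1}{|a|_1}\sum_ia_iz_i,\qquad S(a)=T(a)-|a|_1\bar z\bar z^\top.$$
Starting from $\mathcal N(\mu,\Sigma)$, the update (3) becomes
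$$\mu'=\mu+\Sigma^{1/2}\bar z,\qquad\Sigma'=\Sigma^{1/2}S(p)\Sigma^{1/2}.$$
Increasing one coordinate of $a$ adds a positive semidefinite matrix of rank at most one to each of $T(a)$ and $S(a)$. We write $a^\tau$ for the vector with entries $\min(a_i,\tau/K)$.

Very uneven weights can rescale $\Sigma$ and move a few eigenvalues a long way. We therefore use a potential that ignores scale and limits the contribution of each eigenvalue.

Fix $0<\eta\le\delta\le1/10$. Take a smooth function $u$ with $u(1)=0$ and $0\le u'\le1$, such that $u'=1$ on $[1-\eta,1+\delta]$ and $u'=0$ outside $[1-2\eta,1+2\delta]$. Set
$$f=u^2,\qquad F(\Sigma)=\min_{c>0}\operatorname{tr}f(c\Sigma),\qquad F_*=\kappa_*^2R^2/8.$$
The minimum exists because $f$ is constant near $0$ and near $\infty$. We have $f'^2\le4f$ and $f(0)\le4\eta^2$. Comparing derivatives gives $f(\lambda)\le(\lambda-1)^2$ and $f(\lambda)\le2(1+2\delta)^2L(1/\lambda)$. With (4), this yields
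$$F(\Sigma)\le\|\Sigma-I\|_F^2,\qquad F(\Sigma)\le4(1+2\delta)^2\,\mathrm{KL}(\pi\|\mathcal N(\mu,\Sigma)).\tag{6}$$

### 5.2 Asymptotic error

The first lemma describes all reweightings of the sample at once.

**Lemma 1.** *Let $P$ be a deterministic orthogonal projection of rank $d$. W.h.p., the following hold simultaneously for all $a\ge0$.*

*(i) $\Delta(a)=\Delta_1+\Delta_2$, where $\Delta_1,\Delta_2$ are symmetric and*
$$\|\Delta_1\|\le C\big(\sqrt{K|a|_\infty|a|_1}+K|a|_\infty\big),\qquad\|\Delta_2\|_F\le C\sqrt M|a|.$$

*(ii) $|\operatorname{tr}(P\Delta(a))|\le C\sqrt{KM}\,|a|$.*

*(iii) If $d\ge K/2$, then $\|P\Delta(a)P\|_F=(1+o(1))\,d\,|a|$.*

The proof is in Appendix A.

Call a sequence of positive semidefinite matrices *flat* if all but $o(K)$ of the eigenvalues are $1+o(1)$. This is equivalent to $\operatorname{tr}f=o(K)$. The next lemma is deterministic. It shows that a flat covariance can only come from a multiple of a flat covariance.

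**Lemma 2.** *Let $\Sigma\succeq0$. Suppose that the points $z_i$ satisfy (i), satisfy (iii) for $P=I$, and satisfy (ii) for the projections onto all initial and final segments of an ordered eigenbasis of $\Sigma$.*

*If $\Sigma^{1/2}T(a)\Sigma^{1/2}$ is flat, then $F(\Sigma)=o(K)$. If $\Sigma$ is also flat, then $|a^\tau|_1\to1$ for every fixed $\tau\in(0,1]$.*

The proof is in Appendix B. Together, these lemmas show that the potential must rise to nearly $F_*$ and cannot come back down.

**Lemma 3.** *For every $\varepsilon\in(0,1)$ there is $c_0\in(0,1]$ with the following property. Choose $\delta$ small enough, and then $\eta$ small enough. For every deterministic $\Sigma\succeq0$, w.h.p., all probability vectors $p$ satisfy*
$$F\big(\Sigma^{1/2}S(p)\Sigma^{1/2}\big)\ge\min\{F(\Sigma)+c_0R,\ (1-\varepsilon)F_*\}.$$

The proof is in Appendix C. Iterating gives the main result.

**Theorem 1.** *Assume (5) and let $\varepsilon\in(0,1)$. There is a constant $C_\varepsilon$ such that, for every target as in Section 3, every Gaussian PMC scheme and every $\ell\ge C_\varepsilon R$, w.h.p.*
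$$\mathrm{KL}(\pi\|q_\ell)\ge(1-\varepsilon)\frac{\kappa_*^2}{32}\frac{K^4}{M^2},\qquad\|\Sigma_\ell-I\|_F^2\ge(1-\varepsilon)\frac{\kappa_*^2}{8}\frac{K^4}{M^2}.$$
*The probability bound is uniform in the target, the scheme and $\ell$.*

*Suppose also that $q_0$ is Gaussian and that the ratio of the upper to the lower quartile of the eigenvalues of $\Sigma_0$ is bounded away from $1$. Then the conclusion holds for every $\ell\ge0$.*

**Proof.** Use Lemma 3 with $\varepsilon/2$, and with $\delta$ so small that $(1+2\delta)^2(1-\varepsilon)\le1-\varepsilon/2$. Apply it, conditionally on the past, to the $\lceil F_*/(c_0R)\rceil=O(R)$ iterations that precede $\ell$. Since $F\ge0$, a union bound gives $F(\Sigma_\ell)\ge(1-\varepsilon/2)F_*$. Now use (6).

Under the additional hypothesis, $F(\Sigma_0)\ge cK\ge F_*$ for some $c>0$ and all large $K$. For the remaining values of $\ell$ we can then iterate Lemma 3 from time $0$. ∎

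The sample covariance of $n$ exact Gaussian draws has mean squared Frobenius error asymptotic to $K^2/n$. For a Gaussian target, the weighted population is thus worth at most about $1.81\,M^2/K^2=o(M)$ exact draws for this purpose. This is so even though clipping keeps the usual effective sample size at $M_T$ or more.

## 6 Example 1: a Gaussian target with $K^{3/2}\ll M\ll K^2$

### 6.1 Problem setup

Let $\pi=\mathcal N(0,I)$ and $q=\mathcal N(\mu,\Sigma)$. Put $H=I-\Sigma$ and $\beta=-\Sigma^{1/2}\mu$. The centered log-weight of the point $\mu+\Sigma^{1/2}z$, and its variance, are
$$h(z)=\tfrac12(z^\top Hz-\operatorname{tr}H)+\beta^\top z,\qquad\sigma^2=\tfrac12\|H\|_F^2+|\beta|^2.$$
Let $t_\alpha=\Phi^{-1}(1-\alpha)$. For a nonnegative function $v$ of $Z$, define
$$\gamma=\frac{\mathbb E[vZ]}{\mathbb Ev},\qquad\zeta=\frac{\mathbb Ev^2}{(\mathbb Ev)^2}+r,\qquad\kappa=\frac\zeta\gamma.\tag{7}$$

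We analyze one iteration in two settings. The second is used in Section 7.

**Setting I.** Condition (5) holds. With $\Lambda=R^{1/100}$, and $c_0$ from Lemma 3 for $\varepsilon=1/2$,
$$\Lambda^{-1}I\preceq\Sigma\preceq\Lambda I,\qquad|\mu|\le\Lambda,\qquad\|H\|_F^2\ge c_0R.\tag{8}$$
The transformation is either clipping, with $v=\mathbf 1\{Z>t_\alpha\}$, or logarithmic, with $v=(Z-t_\alpha)_+$.

**Setting II.** We have $R\to R_0\in(0,\infty)$, $\|H\|+|\mu|\to0$ and $\sigma\to\bar\sigma\in(0,\infty)$. The transformation is any admissible $\psi$, with $v=\psi(\bar\sigma(Z-t_\alpha))$.

**Lemma 4.** *In either setting, let $B$ be a deterministic symmetric matrix. W.h.p., one NPMC iteration gives*
$$\bar z=\frac{\hat\gamma}{\sigma}\beta+e+\nu,\qquad X:=S(p)-I=\frac{\hat\gamma}{\sigma}H+J+N,$$
*where $\hat\gamma=\gamma+o(1)$ and*
$$\begin{gathered}\|N\|^2+|\nu|^2\le CK/M,\qquad\|N\|_F^2=(\zeta+o(1))R,\\ |\operatorname{tr}(BN)|\le2K^{-2/3}\|B\|_F,\qquad|\beta^\top\nu|\le2K^{-2/3}|\beta|.\end{gathered}\tag{9}$$
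*In Setting I, $|e|\le C\Lambda^3/\sigma^2$, $\|J\|\le C(\Lambda^3/\sigma^2+K/M)$ and $\|J\|_1\le C$. In Setting II, $|e|+\|J\|_F=o(1)$.*

*If instead $q=\pi$, with $M$ as in either setting, then $\bar z=\nu$ and $X=N-\nu\nu^\top$, where (9) holds with $\zeta=1+r$.*

The proof is in Appendix D.

### 6.2 Comparison of algorithms

We consider two kinds of initial proposal.

- **(a)** $q_0=\pi$.
- **(b)** $q_0=\mathcal N(\mu_0,\Sigma_0)$, where $|\mu_0|$, $\|\Sigma_0\|$ and $\|\Sigma_0^{-1}\|$ are bounded and $\|\Sigma_0-I\|_F^2\ge R$. In this case we also assume $M\le K^{2-c}$ for some $c>0$.

For instance, $\Sigma_0=10I$ is allowed in (b), and the initial divergence is then of order $K$.

**Lemma 5.** *Assume (5), and use clipping or the logarithmic transformation. Let $\ell_1=1$ in case (a) and $\ell_1=K/2$ in case (b). W.h.p., for all $\ell_1\le\ell\le K^A$, the proposal $q_\ell$ satisfies (8) and $\sigma=O(R)$. Moreover, both $\mathrm{KL}(\pi\|q_\ell)$ and $D_\ell:=\frac12\operatorname{tr}L(\Sigma_\ell)$ equal $\sigma^2/2+o(R^2)$.*

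The proof is in Appendix E.

**Theorem 2.** *Assume (5), let $\pi$ be Gaussian and let $\varepsilon>0$. Run NPMC with clipping or the logarithmic transformation, and let $\kappa$ be as in Setting I. Put $\ell_0=CR$ in case (a), for a large enough constant $C$ depending on $\varepsilon$ and $\alpha$, and $\ell_0=K$ in case (b). Then w.h.p., for all $\ell_0\le\ell\le K^A$,*
$$\left|\mathrm{KL}(\pi\|q_\ell)-\frac{\kappa^2}{32}\frac{K^4}{M^2}\right|\le\varepsilon\frac{K^4}{M^2}.$$
*For clipping, $\kappa=(1+r\alpha)/\phi(t_\alpha)$. For the logarithmic transformation with $r=0$ and $\alpha=\Phi(b_*)=0.7995\ldots$, we have $\kappa=\kappa_*$. Hence the constants in Theorem 1 cannot be increased.*

**Proof.** The update gives the identity
$$D_{\ell+1}-D_\ell=-\tfrac12\operatorname{tr}(HX)+\tfrac12\operatorname{tr}L(I+X).$$
For $\ell\ge\ell_1$, Lemma 5 lets us apply Lemma 4 with $B=H$. We obtain
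$$\|X\|=o(1),\qquad\|X\|_F^2=(\zeta+o(1))R,\qquad\operatorname{tr}(HX)=2\gamma\sigma+o(R).$$
Thus $D_{\ell+1}-D_\ell=-\gamma\sigma+\zeta R/4+o(R)$.

The numbers $y_\ell=\sqrt{2D_\ell}/R=\sigma/R+o(1)$ are bounded and satisfy
$$y_{\ell+1}^2-y_\ell^2=\frac{2\gamma}{R}\Big(\frac\kappa4-y_\ell+o(1)\Big).$$
They therefore enter any fixed neighborhood of $\kappa/4$ within $O(R)$ steps and remain there. This gives the stated divergence, and also $\|\Sigma_\ell-I\|_F^2=4\,\mathrm{KL}(\pi\|q_\ell)+o(R^2)$.

The values of $\kappa$ follow from (7), (1) and the identity $\mathbb E[Z(Z+b)_+]=\Phi(b)$. ∎

The error depends on $\kappa$ and $M$ only through $\kappa/M$. The last column below is therefore the factor by which the best possible weights reduce the sample size needed for the same error.

| Transformation | Resampling | $M_T/M$ | $\kappa$ | $\kappa/\kappa_*$ |
|---|---|---|---|---|
| logarithmic | no | 0.80 | 2.10 | 1 |
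| clipping | no | 0.50 | 2.51 | 1.19 |
| clipping | yes | 0.39 | 3.62 | 1.72 |
| clipping, as in the second example of [9] | yes | 0.20 | 4.29 | 2.04 |

## 7 Example 2: a Gaussian target with $M$ proportional to $K^2$

For $s>0$, let $\gamma(s)$ and $\zeta(s)$ be given by (7) with $v=\psi(s(Z-t_\alpha))$. Set $\gamma(0)=0$ and $\zeta(0)=1+r$.

**Theorem 3.** *Let $\pi$ be Gaussian, $q_0=\pi$, $\psi$ admissible and $R\to R_0\in(0,\infty)$. For each fixed $\ell$, $\mathrm{KL}(\pi\|q_\ell)\to s_\ell^2/2$ in probability, where $s_\ell\ge0$ is defined by*
$$s_0=0,\qquad s_{\ell+1}^2=\big(s_\ell-\gamma(s_\ell)\big)^2+\tfrac12R_0\,\zeta(s_\ell).$$

**Proof.** We show by induction that $\|H\|+|\mu|\to0$ and $\sigma\to s_\ell$ in probability at iteration $\ell$. By (4), this suffices. The case $\ell=1$ is the last part of Lemma 4.

For the inductive step, use Setting II with $B=H$. Up to a matrix of Frobenius norm $o(1)$,
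$$I-\Sigma'=H-\Sigma^{1/2}X\Sigma^{1/2}=\big(1-\gamma(s_\ell)/s_\ell\big)H-N.$$
By (9), its operator norm tends to $0$, and half its squared Frobenius norm tends to $s_{\ell+1}^2$. Also $\bar z\to0$, so $\mu'\to0$. ∎

Let $\gamma_b,\zeta_b$ be given by (7) with $v=(Z+b)_+$ and $r=0$. As $b$ ranges over $\mathbb R$, $\gamma_b$ ranges over $(0,\infty)$. Define
$$s_*=\min_{b\in\mathbb R}\Big\{\frac{\gamma_b}2+\frac{R_0\zeta_b}{4\gamma_b}\Big\}.$$

**Corollary 1.** *Let $r=0$ in Theorem 3.*

*(i) For untransformed weights, $(s_\ell)$ is bounded if and only if $\lim M/K^2\ge e/2$.*

*(ii) Every admissible transformation has $\liminf_\ell s_\ell\ge s_*$. The logarithmic transformation with $\alpha=\Phi(b)$, for a minimizing $b$, has $s_\ell\to s_*$.*

**Proof.** (i) Here $\gamma(s)=s$ and $\zeta(s)=e^{s^2}$, so $s_{\ell+1}^2=\frac12R_0e^{s_\ell^2}$. This increasing map has a fixed point if and only if $R_0\le2/e$.

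(ii) Let $v\ge0$ have $\mathbb Ev=1$ and $\gamma>0$. Choose $b$ with $\gamma_b=\gamma$, and put $v_b=(Z+b)_+/\mathbb E(Z+b)_+$. Then
$$\mathbb E[vv_b]\ge\frac{\gamma+b}{\mathbb E(Z+b)_+}=\mathbb Ev_b^2.$$
The Cauchy–Schwarz inequality gives $\zeta\ge\zeta_b$. Hence
$$\tfrac12R_0\zeta\ge2\gamma s_*-\gamma^2,$$
and this is also true when $\gamma=0$. If $\gamma>s_*$, mixing $v$ with the constant $1$ lowers $\gamma$ to $s_*$ and lowers $\zeta$, so $\frac12R_0\zeta\ge s_*^2$.

It follows that $s_\ell\ge s_*$ implies $s_{\ell+1}\ge s_*$. If $s_\ell<s_*$, then
$$s_{\ell+1}^2-s_\ell^2\ge\max\{2\gamma(s_*-s_\ell),\ \tfrac12R_0-2\gamma s_*\}.$$
Since $\gamma\ge0$, this is bounded away from zero as long as $s_*-s_\ell$ is. The lower bound follows.

For the logarithmic transformation and $\ell\ge1$, the recursion is $s\mapsto((s-\gamma_b)^2+R_0\zeta_b/2)^{1/2}$. It fixes $s_*$, and its derivative has modulus less than one. ∎

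## 8 Conclusion

When $K^{3/2}\ll M\ll K^2$, no choice of weights keeps a moment-matched Gaussian proposal at divergence below $(0.1379\ldots-o(1))K^4/M^2$ from the target. For Gaussian targets and the initial proposals of Section 6, a logarithmic transformation reaches this level. Clipping with the parameters of the second example of [9] needs about twice as many samples.

The lower bound concerns the update (3). It does not cover damped updates, reuse of earlier samples or structured covariances, so a gain in the order of the error must come from changing the update. We have not proved that the bound is attained for non-Gaussian targets or from arbitrary initial proposals.

## Appendix A: Proof of Lemma 1

**(i)** For a set $\mathcal I$ of $k\ge1$ indices, let $Z_{\mathcal I}$ be the $K\times k$ matrix with columns $z_i$, $i\in\mathcal I$. Let $\mathcal G_k$ be the set of $K\times k$ matrices $U$ with
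$$\|UU^\top-kI\|\le C(\sqrt{kK}+K).$$
For a large absolute constant $C$, $Z_{\mathcal I}\in\mathcal G_k$ with probability at least $1/2$ [12, Theorem 4.6.1]. By Gaussian isoperimetry, the Frobenius distance from $Z_{\mathcal I}$ to $\mathcal G_k$ exceeds $s$ with probability at most $e^{-s^2/2}$.

Take $s_k^2=2(A+2)k\log(eM/k)$. By a union bound, w.h.p. every $Z_{\mathcal I}$ equals $U+Y$ with $U\in\mathcal G_k$ and $\|Y\|_F\le s_k$. Since $\|U\|\le C(\sqrt k+\sqrt K)$,
$$\|UY^\top+YU^\top+YY^\top\|_F\le C(K+s_k^2).$$
Split this matrix into two multiples of itself, of Frobenius norms at most $CK$ and $Cs_k^2$. Then $Z_{\mathcal I}Z_{\mathcal I}^\top-kI$ is the sum of a matrix of operator norm at most $C(\sqrt{kK}+K)$ and a matrix of Frobenius norm at most $Ck\log(eM/k)$.

Apply this to $\mathcal I_t=\{i:a_i>t\}$, of size $k_t$, and integrate over $0\le t<|a|_\infty$. The integral is $\Delta(a)$. The Cauchy–Schwarz inequality gives $\int\sqrt{k_t}\,dt\le\sqrt{|a|_\infty|a|_1}$. With $a_{(j)}$ the entries in decreasing order, it also gives
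$$\int k_t\log\frac{eM}{k_t}\,dt\le\sum_ja_{(j)}\log\frac{eM}{j}\le\sqrt{5M}\,|a|.$$
These two estimates prove (i).

**(ii)** By (2), $\sum_i(|Pz_i|^2-d)^2\le CKM$ w.h.p. Apply the Cauchy–Schwarz inequality.

**(iii)** Let $\omega_i=Pz_i/|Pz_i|$ and $\Theta_{ij}=(\omega_i^\top\omega_j)^2$. The $\omega_i$ are i.i.d. uniform on the unit sphere of a $d$-dimensional space. For such vectors, Lemma 2.1 of [3] states that
$$\|\Theta-\mathbb E\Theta\|\le C/d+C_A\big(\sqrt M/d+M/d^2\big)$$
with probability at least $1-M^{-A}-2e^{-cM}$. The right side is $o(1)$.

The matrices $\omega_i\omega_i^\top-P/d$ have Gram matrix $\Theta-\mathbb E\Theta+(1-1/d)I$, which is therefore within $o(1)$ of $I$. Now write
$$P\Delta(a)P=\sum_ia_i|Pz_i|^2\big(\omega_i\omega_i^\top-P/d\big)+\frac{\operatorname{tr}(P\Delta(a))}{d}P.$$
W.h.p., $|Pz_i|^2=(1+o(1))d$ for all $i$, so the sum has Frobenius norm $(1+o(1))d|a|$. By (ii), the last term has norm $O(\sqrt M|a|)=o(K|a|)$. ∎

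## Appendix B: Proof of Lemma 2

**A preliminary observation.** Fix $\tau>0$ and put $x=|a^\tau|_1$. Since $|a^\tau|^2\le x\tau/K$, part (i) gives
$$T(a^\tau)=xI+\Delta_1+\Delta_2,\qquad\|\Delta_1\|=O(1+\sqrt x),\qquad\|\Delta_2\|_F^2=o(xK).$$
Suppose that the compression of $T(a)$ to a subspace of dimension proportional to $K$ has a bounded median eigenvalue. As $T(a^\tau)\preceq T(a)$, we get $x\le O(1+\sqrt x)$, so $x=O(1)$. Two facts follow.

- Any $o(K)$ eigenvalues of any compression of $T(a^\tau)$ have sum $o(K)$ and sum of squares $o(K)$.
- By (ii), $\operatorname{tr}(PT(a^\tau))=x\operatorname{rank}P+o(K)$ for the projections in the statement.

**First claim.** Fix $\epsilon\in(0,1/2)$ and let $d=\lceil\epsilon K\rceil$. Let $U$ and $V$ be spanned by the $d$ bottom and the $d$ top eigenvectors of $\Sigma$. Let $\lambda_-$ and $\lambda_+$ be its $d$-th smallest and $d$-th largest eigenvalues. The hypothesis forces $\operatorname{rank}\Sigma=K-o(K)$, so $\lambda_->0$. Rescaling $\Sigma$ and $a$ inversely, assume $\lambda_-=1$.

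The compressions of $\Sigma^{1/2}T(a)\Sigma^{1/2}$ to $U$ and $V$ are flat. Hence, with $o(K)$ exceptions, the eigenvalues of $T(a)$ compressed to $U$ are at least $1-o(1)$, and those of $T(a)$ compressed to $V$ are at most $1/\lambda_++o(1)$.

The observation applies, and the trace on $V$ gives $x\le1/\lambda_++o(1)$. At most $xK/\tau\le2K/\tau$ entries of $a$ exceed $\tau/K$, which bounds the rank of $T(a)-T(a^\tau)$. By interlacing, the trace on $U$ gives
$$x\ge1-2/(\epsilon\tau)-o(1).$$
Since $\tau$ is arbitrary, $\lambda_+/\lambda_-\to1$. Since $\epsilon$ is arbitrary, $\Sigma$ divided by its median eigenvalue is flat. Thus $F(\Sigma)=o(K)$.

**Second claim.** If $\Sigma$ is flat, then $\Sigma^{1/2}-I$ is the sum of a matrix of norm $o(1)$ and a matrix of rank $o(K)$. Hence $T(a)$ is flat.

Apply the observation with $\tau=2$. Write $\tilde a=a^\tau$ for this value, and let $k$ be the number of entries of $a$ above $2/K$. All but $k+o(K)$ eigenvalues of $T(\tilde a)$ are $1+o(1)$, and all but $o(K)$ lie in $[0,1+o(1)]$. Therefore
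$$\|T(\tilde a)-I\|_F^2\le k+o(K).$$
By (ii) and (iii), the left side equals $K^2|\tilde a|^2+K(x-1)^2+o(K)$. Since $k\le K^2|\tilde a|^2/4$, we conclude that $K|\tilde a|^2\to0$ and $x\to1$.

Lowering the cap from $2/K$ to $\tau/K$, with $\tau\le1$, removes mass at most $K|\tilde a|^2/\tau\to0$. ∎

## Appendix C: Proof of Lemma 3

**Step 1: constants.** The function $y\mapsto\mathbb E(b_*+yZ)_+^2$ is strictly increasing on $[0,\infty)$. Put $y_0=\sqrt{1-\varepsilon/4}$. By (1), there is $c_1\in(0,1)$ with
$$\mathbb E(b_*+y_0Z)_+^2=(1-c_1)\,4b_*/\kappa_*.$$
Set $c_0=b_*\kappa_*c_1/4$. Take $\delta\le c_1/4$ with $(1+2\delta)^2(1-\varepsilon/2)\le y_0^2$. With $C$ from Lemma 1(i), choose $\tau\le1$ such that $C(\sqrt{2\tau}+\tau)\le\delta/8$. Finally take $\eta\le\tau\sqrt\delta/2$.

**Step 2: the good event.** Rescale $\Sigma$ so that $F(\Sigma)=\operatorname{tr}f(\Sigma)$, and put $B=\Sigma f'(\Sigma)$. Optimality of the scale gives $\operatorname{tr}B=0$, and $\|B\|\le1$. The variables $\xi_i=z_i^\top Bz_i$ are centered, with variance
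$$\varsigma^2=2\|B\|_F^2\le8(1+2\delta)^2F(\Sigma).$$
Let $P$ be the spectral projection of $\Sigma$ for $[1-\eta/4,1+\eta/4]$, and let $t=b_*\kappa_*R$.

W.h.p., Lemma 1 holds for $P$ and for the projections in Lemma 2, and, by (2),
$$\frac1M\sum_i(t-\xi_i)_+^2\le\mathbb E(t-\xi_1)_+^2+o(t^2+\varsigma^2).$$
We claim that the conclusion holds on this event for all large $K$. Otherwise, there is a sequence of dimensions, matrices $\Sigma$, samples in the event and vectors $p$ for which it fails. The rest of the proof is a deterministic argument along that sequence.

Write $F(\Sigma')=\operatorname{tr}f(\Sigma^{1/2}S(a)\Sigma^{1/2})$, where $a$ is a multiple of $p$. Since $F(\Sigma')<F_*=o(K)$, the matrix $\Sigma^{1/2}T(a)\Sigma^{1/2}$ is flat. By Lemma 2, $\Sigma$ is flat, $\operatorname{rank}P=K-o(K)$ and $x:=|a^\tau|_1\to1$. Define
$$X=S(a^\tau)-I,\qquad G=K^2|a^\tau|^2\ge x^2R,\qquad G_1=G+K(x-1)^2,$$
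$$\Psi(Y)=\operatorname{tr}f\big(\Sigma^{1/2}(I+Y)\Sigma^{1/2}\big).$$

**Step 3: large weights.** The matrix $S(a)-S(a^\tau)$ is positive semidefinite, of rank $k\le G/\tau^2$. Write $f$ as the sum of a nondecreasing function and a nonincreasing function with values in $[0,f(0)]$. A positive semidefinite perturbation of rank $k$ cannot lower the trace of the first. By interlacing, it lowers the trace of the second by at most $kf(0)\le4\eta^2G/\tau^2$. Hence
$$F(\Sigma')\ge\Psi(X)-\delta G.\tag{10}$$

**Step 4: the size of $X$.** With $\bar z$ computed from $a^\tau$,
$$X=(x-1)I+\Delta(a^\tau)-x\bar z\bar z^\top.$$
Note that $x\le\sqrt M|a^\tau|=\sqrt{G/R}=o(\sqrt G)$. Lemma 1(i) then gives $x|\bar z|^2\le\|T(a^\tau)\|=o(\sqrt G)$.

By (ii) and (iii), both $\|X\|_F^2$ and $\|PXP\|_F^2$ equal $(1+o(1))G_1$. Since $X\mapsto PXP$ is an orthogonal projection, $\|X-PXP\|_F^2=o(G_1)$.

**Step 5: extreme eigenvalues of $X$.** Fix $\tau'\le\tau$ with $C(\sqrt{2\tau'}+\tau')\le\eta/8$. We have $T(a^\tau)\succeq T(a^{\tau'})$ and $|a^{\tau'}|_1\to1$. Applying Lemma 1(i) to both vectors gives
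$$-\tfrac\eta4I+Y_1\preceq X\preceq\tfrac\delta4I+Y_2,\qquad\|Y_1\|_F^2+\|Y_2\|_F^2=o(G).$$
By Weyl's inequalities, the eigenvalues of $X$ outside $[-\eta/2,\delta/2]$ have sum of squares $o(G)$. Their number and the sum of their moduli are therefore also $o(G)$.

Let $\hat X$ be $X$ with these eigenvalues replaced by zero. Since $f$ has bounded variation, $\|B\|\le1$ and $\operatorname{tr}B=0$,
$$\Psi(X)=\Psi(\hat X)+o(G),\qquad\operatorname{tr}(B\hat X)=\sum_ia_i^\tau\xi_i+o(G).\tag{11}$$

**Step 6: second-order expansion.** At a matrix with eigenvalues $\lambda_j$, the second derivative of $\operatorname{tr}f$ in the direction $V$ is
$$\sum_{j,k}\frac{f'(\lambda_j)-f'(\lambda_k)}{\lambda_j-\lambda_k}V_{jk}^2,$$
where $V$ is written in an eigenbasis. Since $f'$ is smooth and compactly supported, each divided difference has modulus at most $C/(\lambda_j\lambda_k)$. Hence, on the convex set $Y\succeq-I/2$, the second derivative of $\Psi$ in the direction $\dot Y$ has modulus at most
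$$C\operatorname{tr}\big[((I+Y)^{-1}\dot Y)^2\big]\le4C\|\dot Y\|_F^2.$$
This bound is uniform in $\Sigma\succ0$, and extends to singular $\Sigma$ by continuity.

Put $\Psi_2(Y)=\Psi(Y)-\Psi(0)-\operatorname{tr}(BY)$. Its gradient has Frobenius norm $O(\|Y\|_F)$ on that set. By Steps 4 and 5,
$$\Psi_2(\hat X)=\Psi_2(P\hat XP)+o(G_1).$$
The perturbation $P\hat XP$ affects only the block of $\Sigma$ on the range of $P$. The eigenvalues of that block stay in $[1-\eta,1+\delta]$, where $f(\lambda)=(\lambda-1)^2$. Thus
$$\Psi_2(P\hat XP)=\|\Sigma^{1/2}P\hat XP\Sigma^{1/2}\|_F^2\ge(1-\delta/2-o(1))G_1.$$
Combining this with (10) and (11), for large $K$,
$$F(\Sigma')-F(\Sigma)\ge\sum_i\big[a_i^\tau\xi_i+(1-2\delta)K^2(a_i^\tau)^2\big].$$

**Step 7: optimization over the weights.** For $s\ge0$ and $c>0$, we have $s\xi+cs^2\ge ts-(t-\xi)_+^2/(4c)$. Therefore
$$F(\Sigma')-F(\Sigma)\ge tx-\frac{\mathbb E(t-\xi_1)_+^2+o(t^2+\varsigma^2)}{4(1-2\delta)R}.\tag{12}$$
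After passing to a subsequence, one of two cases holds throughout.

Suppose first that $F(\Sigma)\ge(1-\varepsilon/2)F_*$. Then $t^2+\varsigma^2\le CF(\Sigma)$, and (12) gives
$$F(\Sigma')\ge(1-C/R)F(\Sigma)\ge(1-\varepsilon)F_*.$$

Otherwise $\varsigma\le y_0\kappa_*R$, and we may assume $\varsigma/(\kappa_*R)\to y\le y_0$. Since $\|B\|/R\to0$, the central limit theorem shows that $\xi_1/(\kappa_*R)$ converges in law to $yZ$. Its fourth moments are bounded, so (12) gives
$$F(\Sigma')-F(\Sigma)\ge b_*\kappa_*R\Big(1-\frac{1-c_1}{1-2\delta}-o(1)\Big)\ge c_0R.$$
Both cases contradict the choice of the sequence. ∎

## Appendix D: Proof of Lemma 4

Put $y=h(z)/\sigma$. In both settings $(\|H\|+|\beta|)/\sigma\to0$, so $y$ converges in law to $Z$. In Setting II, $\mathbb Ee^{c|h|}$ is eventually bounded for every fixed $c$.

Let $v_t(y)=\psi(\sigma(y-t))$. For the logarithmic transformation in Setting I, divide this by $\sigma$, so that $v_t(y)=(y-t)_+$.

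We first take deterministic $t\to t_\alpha$ and $\rho\to1/\mathbb Ev$. Let $V_i=\rho v_t(y_i)$ if $r=0$. If $r=1$, let the $V_i$ be conditionally independent Poisson variables with these means. The pairs $(z_i,V_i)$ are i.i.d., $\mathbb EV\to1$, $\mathbb EV^2\to\zeta$, and every moment of $V$ is eventually bounded.

**Step 1: fluctuations.** Let $X_i$ be the centered version of $V_i(z_iz_i^\top-I)$. Put $N=M^{-1}\sum_iX_i$ and $\nu=M^{-1}\sum_iV_iz_i-\mathbb E[Vz]$. Since $\|\operatorname{tr}(BX_i)\|_{L^k}\le C_k\|B\|_F$, and similarly for $V_i\beta^\top z_i$, inequality (2) gives the last two bounds in (9), even without the factor $2$.

Next,
$$M^2\|N\|_F^2=\sum_i\|X_i\|_F^2+2\sum_j\operatorname{tr}\Big(X_j\sum_{i<j}X_i\Big).$$
The first sum is $(\zeta+o(1))MK^2$ w.h.p., because $\|zz^\top-I\|_F/K\to1$ in every $L^k$. By (2), the inner partial sums have $L^k$ norm $O(K\sqrt M)$. The second sum is a martingale, so (2) bounds its $L^k$ norm by $O(KM)$. This proves the Frobenius estimate.

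For the operator norm, replace $V$ by $V\mathbf 1\{V\le K^{1/10}\}$. W.h.p. this changes no sample, and it changes the expectations by less than any power of $1/K$. For a unit vector $u$, the truncated variable $Y=V((u^\top z)^2-1)$ satisfies
$$\mathbb E|Y|^k\le k!\,C^kK^{(k-2)/10},\qquad k\ge2.$$
By Bernstein's inequality, its centered sum has modulus at most $C(\sqrt{MK}+K^{11/10})$, except with probability $2e^{-3K}$. A $1/4$-net of size $9^K$ gives $\|N\|^2\le CK/M$. The same argument applies to $\nu$.

**Step 2: expectations in Setting I.** We have $\nabla h=Hz+\beta$. Two Gaussian integrations by parts give
$$\mathbb E[v_t(y)(zz^\top-I)]=\frac{\mathbb Ev_t'(y)}{\sigma}H+\frac{\mathbb E[v_t''(y)\nabla h\nabla h^\top]}{\sigma^2},$$
$$\mathbb E[v_t(y)z]=\frac{\mathbb Ev_t'(y)}{\sigma}\beta+\frac{H\,\mathbb E[v_t''(y)\nabla h]}{\sigma^2}.$$
Here $v_t''$ is a finite signed measure, and the formulas are understood by mollification. Its Fourier transform is bounded by $1+|\omega|$. Indeed, $v_t'$ is a probability density for clipping, and $v_t''$ is a unit mass for the logarithm.

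Let $\chi(\omega)=\mathbb Ee^{i\omega y}$ and $U=(I-i\omega H/\sigma)^{-1}$, so that $\|U\|\le1$. Gaussian integration gives
$$\mathbb E[e^{i\omega y}\nabla h]=\chi U\beta,\qquad\mathbb E[e^{i\omega y}\nabla h\nabla h^\top]=\chi\,(HUH+U\beta\beta^\top U).$$
With $H_j$ the eigenvalues of $H$, it also gives $|\chi(\omega)|\le\prod_j(1+\omega^2H_j^2/\sigma^2)^{-1/4}$.

The numbers $H_j^2/\sigma^2$ tend to zero uniformly, and their sum tends to $2$. Dividing them into twelve groups, each with sum at least $1/12$, shows that $|\chi(\omega)|\le(1+\omega^2/12)^{-3}$.

Fourier inversion now bounds the two remainders. The matrix remainder is at most $C(\|H\|^2+|\beta|^2)/\sigma^2$ in operator norm, and at most $C(\|H\|_F^2+|\beta|^2)/\sigma^2\le C$ in trace norm. The vector remainder is at most $C\|H\||\beta|/\sigma^2$. By (8), $\|H\|\le\Lambda$ and $|\beta|^2\le\Lambda^3$.

The bound on $\chi$ also shows that the density of $y$ converges uniformly to $\phi$. Hence $\mathbb Ev_t'(y)$ tends to $\phi(t_\alpha)$ for clipping and to $\alpha$ for the logarithm. In both cases $\rho\,\mathbb Ev_t'(y)\to\gamma$.

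**Step 3: expectations in Setting II.** For symmetric $Q$ with $\|Q\|_F=1$,
$$\mathbb E[v_t(y)(z^\top Qz-\operatorname{tr}Q)]=\sigma^{-1}\mathbb E[v_t'(y)\,z^\top Q\nabla h].$$
The variable $z^\top Q\nabla h$ has mean $\operatorname{tr}(QH)$ and variance at most $2\|H\|^2+|\beta|^2\to0$. Also, $v_t'(y)$ is bounded in $L^2$. So $\mathbb E[v_t(y)(zz^\top-I)]$ equals $\sigma^{-1}\mathbb E[v_t'(y)]H$ up to $o(1)$ in Frobenius norm.

Similarly, $\mathbb E[v_t(y)z]=\sigma^{-1}\mathbb E[v_t'(y)\nabla h]\to0$. Weak convergence and uniform integrability give $\rho\,\mathbb Ev_t'(y)\to\gamma$.

Now divide by $M^{-1}\sum_iV_i=1+o(1)$ and absorb $-\bar z\bar z^\top$ into $J$. This proves the lemma for the weights $V_i/\sum_jV_j$.

**Step 4: the actual weights.** We have $M\bar w^{(i)}=\hat\rho\,v_{\hat t}(y_i)$, where $\hat t$ is the $M_T$-th largest of the $y_i$. By (2) and monotonicity in $t$, w.h.p. $(\hat t,\hat\rho)$ lies in a deterministic box that shrinks to $(t_\alpha,1/\mathbb Ev)$.

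Cover the box by a grid of mesh $K^{-A-10}$. The grid has polynomially many points, so Steps 1–3, used with a larger exponent in place of $A$, hold at all of them at once. W.h.p. the values $v_t(y_i)$ and their Lipschitz constants in $t$ are at most $K$. Rounding $(\hat t,\hat\rho)$ to the grid thus changes each $M\bar w^{(i)}$ by $O(K^{-A-9})$. For $r=0$, the resulting error is absorbed into $N$ and $\nu$.

For $r=1$, rounding changes the conditional law of the resampling counts by $O(K^{-A})$ in total variation. Given the sample, the rounded multinomial law is the law of the Poisson counts at that grid point, conditioned to sum to $M$. Their total mean is $M+o(1)$, so the conditioning event has probability at least $c/\sqrt M$. The failure probability therefore grows by only a polynomial factor.

If $q=\pi$, use Step 1 with $V\equiv1$, or with independent Poisson variables of mean one followed by the same conditioning. Both expectations then vanish. ∎

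## Appendix E: Proof of Lemma 5

Let $\Lambda_0\ge2$ be a constant that bounds $\|\Sigma_0\|$ and $\|\Sigma_0^{-1}\|$. Choose integers $m\to\infty$ so slowly that
$$m\le\Lambda_0^m\le\Lambda,\qquad m^2\Lambda_0^mK^{3/2}/M\to0.$$
Set $g(\lambda)=\lambda^m+\lambda^{-m}-2$ and $W=\operatorname{tr}g(\Sigma)$.

**Scalar inequalities.** For $m\ge4$,
$$g(\lambda)\le m(\lambda^m-\lambda^{-m})(\lambda-1),\qquad(\lambda-1)^2\le\frac{4g(\lambda)}{m^2},\qquad\Big|L(\lambda^{\pm1})-\frac{(\lambda-1)^2}2\Big|\le\frac{Cg(\lambda)}{m^3}.\tag{13}$$
To check these, put $x=|\log\lambda|$, so that $g=4\sinh^2(mx/2)$.

- The first follows from $m\coth(mx/2)\ge\coth(x/2)$ and $|\lambda-1|\ge1-e^{-x}$.
- The second follows from $|\lambda-1|\le2\sinh x\le(4/m)\sinh(mx/2)$.
- In the third, the left side is at most $Cx^3e^{2x}$, while $g\ge c(mx)^3e^{mx/2}$.

**An invariant set.** Let $C_2$ be a large constant, fixed below. Put $\bar W=C_2m^2R^2$ in case (a) and $\bar W=K\Lambda_0^m$ in case (b). Let $\mathcal S$ be the set of proposals with
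$$W\le\bar W,\qquad|\mu|\le\Lambda,\qquad\|H\|_F^2\ge c_0R.$$
For large $K$, $(\bar W+2)^{1/m}\le\Lambda$. In case (b) this uses $R\ge K^c$. Thus (8) holds on $\mathcal S$. By (13),
$$c_0R/2\le\sigma^2\le2W/m^2+\Lambda^3\le K\Lambda_0^m.$$
Consequently $m^2\sigma K/M$, $m^2\Lambda^5/\sigma$ and $\Lambda^2\sigma K^{-2/3}$ all tend to zero. Lemma 4 then gives
$$\|X\|^2+\|J\|+|\bar z|^2=o\big(1/(m^2\sigma)\big),\qquad\|X\|_F^2\le2\zeta R.\tag{14}$$

**The covariance.** The Lieb–Thirring inequality states that $\operatorname{tr}(U^{1/2}VU^{1/2})^m\le\operatorname{tr}(U^mV^m)$ for $U,V\succ0$. Apply it to $\Sigma'$ and to its inverse. Since $m\|X\|\to0$, we also have $(I+X)^{\pm m}\preceq I\pm mX+Cm^2X^2$. With $B=\Sigma^m-\Sigma^{-m}$, this gives
$$W'\le W+m\operatorname{tr}(BX)+Cm^2\big(W\|X\|^2+2\|X\|_F^2\big).$$
By (13), $m\operatorname{tr}(BH)\le-W$. Since $|\lambda^m-\lambda^{-m}|\le g(\lambda)+2$,
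$$|\operatorname{tr}(BJ)|\le W\|J\|+2\|J\|_1,\qquad|\operatorname{tr}(BN)|\le2K^{-2/3}(W+2\sqrt K).$$
Together with (14), these bounds yield
$$W'\le W-\frac{\gamma W}{2\sigma}+C_1m^2R$$
for large $K$, where $C_1$ does not depend on $C_2$.

If $W\ge C_2m^2R^2/2$, then $\sigma\le2\sqrt W/m$, and so $W'\le W-m^2R$ provided $C_2$ is large enough. If $W<C_2m^2R^2/2$, then $W'\le C_2m^2R^2$. In both cases $W'\le\bar W$.

**The mean.** We have $|\mu'|^2=|\mu|^2-2\beta^\top\bar z+\bar z^\top\Sigma\bar z$ and $|\beta|^2\ge|\mu|^2/\Lambda$. Lemma 4 and (14) give
$$|\mu'|^2\le\Big(1-\frac{\gamma}{\Lambda\sigma}\Big)|\mu|^2+o(\Lambda/\sigma)\le\Lambda^2.$$
Finally, Lemma 3 and (6) give $\|\Sigma'-I\|_F^2\ge c_0R$. So one iteration preserves $\mathcal S$ w.h.p. Using a larger exponent in place of $A$, a union bound covers $K^A$ iterations.

**Conclusion.** In case (a), the last part of Lemma 4 gives $W=O(m^2R)$ and $|\mu|=o(1)$ at iteration $1$. With Lemma 3, this shows that $q_1\in\mathcal S$. In case (b), $q_0\in\mathcal S$, and $W$ falls below $C_2m^2R^2$ within $\bar W/(m^2R)=o(K)$ iterations and stays there.

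For $\ell\ge\ell_1$ we therefore have $W\le C_2m^2R^2$ and $\sigma=O(R)$. The last inequality in (13) gives
$$\tfrac12\operatorname{tr}L(\Sigma^{\pm1})=\tfrac14\|H\|_F^2+O(R^2/m).$$
Both $|\beta|^2$ and $\mu^\top\Sigma^{-1}\mu$ are at most $\Lambda^3=o(R^2)$. The lemma now follows from (4). ∎
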